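# A Critical Window in High-Dimensional Inference for Latent Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence intervals for latent right factor vectors indicate which responses belong to each layer of a sparse multi-response regression. For strongly orthogonal factors, Zheng, Zhou and Lv (2025) obtained root-$n$ intervals without an approximate inverse of the Gram matrix. They require the relative gap $\delta$ between squared singular values to exceed $\delta_c=1-\rho_l/\rho_u$, where $\rho_l$ and $\rho_u$ bound the sparse eigenvalues of the design. We determine the minimax interval length, in the worst case over such designs, as $\delta$ passes through $\delta_c$. We assume Gaussian errors, a fixed rank, singular values of constant order, and sparsities polynomially below the square roots of the dimensions. The transition has a critical window with its own rate. Suppose that the factors are strongly orthogonal, that $s_v\log q\lesssim s_u\log p\lesssim\sqrt n$ for the left and right sparsities $s_u\to\infty$ and $s_v$, and that the sparse eigenvalues are controlled at a level of order $s_u$. Then the window has width $(s_u\log p)^{-1/3}$ and the minimax length inside it is of order $(s_u\log p)^{1/3}/\sqrt n$. Above the window it is $\{(\delta-\delta_c)\sqrt n\}^{-1}$, and below it is $\{(\delta_c-\delta)s_u\log p/n\}^{1/2}$. A general formula covers slightly correlated factors, higher sparse eigenvalue levels, and sparsity up to the consistency limit. One procedure attains these rates without knowing $\delta$.

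*Running title*: A critical window for latent responses

## 1 Introduction

Multi-task learning becomes easier to interpret when the coefficient matrix has a sparse singular value decomposition (SVD), since each layer then links a few features to a few responses. The SOFAR method [12] estimates such layers, and SOFARI [16] gives confidence intervals for their left factor vectors. Zheng, Zhou and Lv [17] treated the right factor vectors. Their procedure for strongly orthogonal factors, SOFARI-R$_s$, has an unusual feature: it reaches the root-$n$ rate from sparse eigenvalue bounds alone. Debiasing methods such as [8, 9, 15, 16] need an approximate inverse of a Gram or Hessian matrix.

This feature comes with an equally unusual assumption. Condition 3 of [17] asks that
$$d_i^2-d_{i+1}^2\ge\delta d_i^2\qquad\text{for a constant}\qquad \delta>\delta_c:=1-\rho_l/\rho_u .$$
For instance, if $\rho_u/\rho_l=9$, each singular value must be more than three times the next. We ask what accuracy remains possible as $\delta$ approaches, equals and falls below $\delta_c$.

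The answer depends on two scales. Let $s_u$ and $s_v$ be the left and right sparsities, let $\varrho$ bound the inner products between latent factors, and let $s\ge2s_u$ be the level of the sparse eigenvalue condition. Put
$$\nu=\frac1{\sqrt n}+\frac{s_u\log p}{n}+\frac{s_v\log q}{n}+\varrho,\qquad h=s_u\sqrt{\frac{\log p}{sn}},\qquad N=\max\Big\{1,\frac{h^2}{\nu^2}\Big\}.\tag{1}$$
Write $\varepsilon=\delta-\delta_c$. Under the conditions of Section 3, which include $N\to\infty$, we prove that the minimax interval length on the least favorable design is of order $\nu\Phi(N,\varepsilon)$, where
$$\Phi(N,\varepsilon)=\begin{cases}1/\varepsilon,&\varepsilon\ge N^{-1/3},\\ N^{1/3},&|\varepsilon|\le N^{-1/3},\\ \sqrt{N|\varepsilon|},&\varepsilon\le-N^{-1/3}.\end{cases}\tag{2}$$
The critical rate $\nu^{1/3}h^{2/3}$ thus differs from the rates on both sides. Table 1 lists three cases.

**Table 1.** Minimax lengths when $s\asymp s_u$ and $s_v\log q\lesssim M:=s_u\log p=o(n)$.

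| Largest term of $\nu$ | Fixed $\delta>\delta_c$ | $\delta=\delta_c$ | Fixed $\delta<\delta_c$ | Window width |
|---|---|---|---|---|
| $n^{-1/2}$ | $n^{-1/2}$ | $M^{1/3}n^{-1/2}$ | $(M/n)^{1/2}$ | $M^{-1/3}$ |
| $M/n$ | $M/n$ | $(M/n)^{2/3}$ | $(M/n)^{1/2}$ | $(M/n)^{1/3}$ |
| $\varrho$, with $\varrho^2=o(M/n)$ | $\varrho$ | $(\varrho M/n)^{1/3}$ | $(M/n)^{1/2}$ | $(\varrho^2n/M)^{1/3}$ |

The cube root has a geometric source. At $\delta=\delta_c$, two layers can have prediction strengths within $t$ of each other only if their left singular vectors come within order $t$ of the two opposite sparse eigenvalue bounds. Such vectors are approximate eigenvectors of the Gram matrix, with residual of order $\sqrt t$, and so they can be debiased without inverting it. We obtain two estimates of the rotation between the layers, with errors $\nu/t$ and $\nu+h\sqrt t$. They balance at $t=N^{-1/3}$. Our lower bound constructs designs on which no procedure improves on the better of the two.

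The closest earlier minimax results concern other targets. Cai and Guo [3] and Xie and Huang [14] treat linear functionals under random designs with bounded population spectrum. The scale $s_u^2\log p$ in (1) also appears in [14], as an effective size of the loading vector. Guo et al. [7] treat inner products of sparse regression vectors. Li et al. [11] obtain rates involving inverse eigengaps for eigenvectors in matrix denoising and principal component analysis, where there is no design matrix to distort the spectrum. To our knowledge, the critical window and its rate are new. The papers [16, 17] give upper bounds only, for fixed $\delta>\delta_c$.

We borrow several tools. Mixing over random supports while adjusting the noise variance is standard [3, 13], as is hiding a sparse vector of prescribed length [6]. Our example with bounded spectrum uses the Fourier matching idea of [4, 10]. The correction direction in Section 2.2 adapts [9, 15], and its analysis uses arguments from [2, 5].

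Section 2 presents the procedure, Section 3 states the upper and lower bounds, and Section 4 discusses their scope. All proofs are in the Supplementary Material.

## 2 Inference for latent responses across the threshold

### 2.1 Estimating rotations from factor orthogonality

We divide the design, response and error matrices of [17] by $\sqrt n$. The model is
$$Y=XC+E,\qquad C=\sum_{i=1}^r d_il_ir_i^T\in\mathbb R^{p\times q},$$
where the fixed design $X\in\mathbb R^{n\times p}$ has unit columns and the sum is an SVD. Let $\Sigma=X^TX$, $\mu_i=d_il_i$, $g_i=\|X\mu_i\|$ and $u_i=X\mu_i/g_i$. The target, as in [17], is the right factor vector
$$v_k=g_kr_k.$$
Here $\|\cdot\|$ is the Euclidean or operator norm. We write $\|x\|_{2,s}$ for the largest norm of a subvector of $x$ with at most $s$ entries.

Let $\widetilde C$ be an initial estimate of rank $r$, and mark the quantities computed from it with a tilde. Put $\widetilde R=(\tilde r_1,\dots,\tilde r_r)$, $\widetilde E=Y-X\widetilde C$ and $\Pi_k=I-\sum_{j\ne k}\tilde r_j\tilde r_j^T$. The sign of each pair $(l_i,r_i)$ is chosen so that $\tilde r_i^Tr_i\ge0$. Then
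$$v_k=\Pi_kv_k+g_k\sum_{j\ne k}\theta_{jk}\tilde r_j,\qquad\theta_{jk}=\tilde r_j^T(r_k-\tilde r_k).\tag{3}$$
The first term is estimated by $\Pi_kY^T\tilde u_k$. The difficulty lies in the rotations $\theta_{jk}$.

Linearizing the relation $\mu_j^T\Sigma\mu_k\approx0$ gives a first estimate,
$$\hat\theta^{(1)}_{jk}=\frac{\tilde\mu_j^T\Sigma\tilde\mu_k+(X\tilde\mu_j)^T\widetilde E\tilde r_k+(X\tilde\mu_k)^T\widetilde E\tilde r_j}{\tilde g_k^2-\tilde g_j^2}.\tag{4}$$
Its denominator is a diagonal entry of the matrix inverted by SOFARI-R$_s$. A fixed gap $\delta>\delta_c$ keeps it away from zero.

### 2.2 Estimating rotations from approximate eigenvectors

For a unit vector $b$ with $Xb\neq0$, define
$$\sigma(b)=b^T\Sigma b,\qquad f(b)=\Sigma b-\sigma(b)b,\qquad\zeta(b)=\|f(b)\|_{2,s}.$$
Let $\kappa=\rho_u/\rho_l$ and $\lambda(b)=5\zeta(b)\sqrt{\kappa/s}$, and set
$$y(b)=\arg\min_y\Big\{\tfrac12\|Xy\|^2-f(b)^Ty+\lambda(b)\|y\|_1\Big\},\qquad z(b)=\frac{X\{b-y(b)\}}{\sigma(b)},\tag{5}$$
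with $y(b)=0$ if $f(b)=0$. The conditions cited below are stated in Section 3.1.

**Proposition 1.** *Under Condition 2, $y(b)$ is well defined and*
$$\|X^Tz(b)-b\|_\infty\le\frac{\lambda(b)}{\sigma(b)},\qquad\|X\{y(b)-y(b')\}\|\le\frac{1+5\sqrt\kappa}{\sqrt{\rho_l}}\,\|f(b)-f(b')\|_{2,s}.$$

Linearizing the SVD constraint $\mu_j^T\mu_k=0$ now gives a second estimate,
$$\hat\theta^{(2)}_{jk}=\frac{\tilde d_j\,z(\tilde l_j)^T\widetilde E\tilde r_k+\tilde d_k\,z(\tilde l_k)^T\widetilde E\tilde r_j}{\tilde d_k^2-\tilde d_j^2}.\tag{6}$$
Its bias is governed by $\zeta(\tilde l_j)+\zeta(\tilde l_k)$. The next proposition shows that, near the threshold, this bias is small whenever the denominator of (4) is small.

**Proposition 2.** *Assume Conditions 2 and 3. For $j<k$, let $t=1-\sigma(l_k)/\{\kappa\sigma(l_j)\}$. Then $0<t<1$ and*
$$g_j^2-g_k^2\ge d_j^2\{t\sigma(l_j)+\varepsilon\sigma(l_k)\},\qquad\zeta(l_j)+\zeta(l_k)\lesssim\sqrt t.$$

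Accordingly, we compute
$$\omega_{jk}=\min\Big\{\frac{\nu}{|\tilde g_k^2-\tilde g_j^2|},\ \ \nu+h\zeta(\tilde l_j)+h\zeta(\tilde l_k)\Big\}.$$
Let $\hat\theta_{jk}$ be (4) if the first entry is the smaller one, and (6) otherwise. The final estimate is
$$\hat v_k=\Pi_kY^T\tilde u_k+\tilde g_k\sum_{j\ne k}\hat\theta_{jk}\tilde r_j.\tag{7}$$
It uses $r,s_u,s_v,s,\varrho$ and $\kappa$, but neither $\delta$ nor the error covariance.

## 3 Asymptotic properties

### 3.1 Technical conditions

We fix $r\ge2$, constants $0<\rho_l<1<\rho_u$, a constant $\delta_0>0$ with $\delta_0<\delta_c<1-\delta_0$, and a constant $D$ that is sufficiently large in terms of these. The dimensions, $s_u,s_v,s$, $\varrho\ge0$ and $\delta\in[\delta_0,1-\delta_0]$ may depend on $n$. Let
$$\gamma_u^2=s_u\log p/n,\qquad\gamma_v^2=s_v\log q/n,\qquad\gamma^2=\gamma_u^2+\gamma_v^2.$$
Throughout, $s_u\to\infty$, $s\ge2s_u$ and $\gamma\to0$. The constants in $\lesssim$ and $\asymp$ depend only on fixed quantities.

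**Condition 1.** The rows of $\sqrt nE$ are independent $N(0,\Sigma_e)$ vectors, with $\|\Sigma_e\|\le1$.

**Condition 2.** $X$ has unit columns, and $\rho_l\|b\|^2<\|Xb\|^2<\rho_u\|b\|^2$ whenever $0<\|b\|_0\le s$.

**Condition 3.** We have $\sum_i\|l_i\|_0\le s_u$, $\sum_i\|r_i\|_0\le s_v$, $D^{-1}\le d_r\le d_1\le D$, and $d_{i+1}^2\le(1-\delta)d_i^2$ for $i<r$.

**Condition 4.** $|l_j^T\Sigma l_k|\le\varrho$ for all $j\ne k$.

**Condition 5** (lower bounds only). For a constant $a_0<1/2$, we have $s_u\le p^{a_0}$ and $r+4\le s_v\le q^{a_0}$.

Denote by $\mathcal X$ the designs satisfying Condition 2, and by $\mathcal P(X,\delta)$ the pairs $(C,\Sigma_e)$ satisfying Conditions 1, 3 and 4. Strong orthogonality in [17] corresponds to $\varrho=o(n^{-1/2})$, and we allow $\varrho=0$.

Condition 2 is the usual sparse eigenvalue condition. The display in [17] instead bounds $\|\Sigma b\|/\|b\|$ for sparse $b$. Read literally, that form forces $p\le\rho_u^2n$, because $p^2/n\le\|\Sigma\|_F^2\le p\rho_u^2$. Theorem 4 treats designs that satisfy both forms.

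**Definition 1.** An estimate $\widetilde C$ is *acceptable* if, for a constant $K$, the following holds with probability tending to one uniformly over $\mathcal X$ and $\mathcal P(X,\delta_0)$. It has rank $r$, at most $Ks_u$ nonzero rows and at most $Ks_v$ nonzero columns, and
$$\|\widetilde C-C\|_F\le K\gamma,\qquad\|(\widetilde C-C)\widetilde R\|_F\le K(\gamma_u+\gamma^2).$$

Lemma 2 shows that constrained least squares is acceptable. When $\gamma_v\lesssim\gamma_u$, the second inequality follows from the first.

### 3.2 Asymptotic theory of the procedure

**Theorem 1.** *Let $\widetilde C$ be acceptable and $\alpha\in(0,1)$. There are constants $c_\alpha,c_\alpha'$ such that, for all large $n$, every $X\in\mathcal X$, $(C,\Sigma_e)\in\mathcal P(X,\delta)$, $k\le r$ and unit vector $a\in\mathbb R^q$, with probability at least $1-\alpha$,*
$$|a^T(\hat v_k-v_k)|\le c_\alpha\Big(\nu+\sum_{j\ne k}\omega_{jk}\Big)\le c_\alpha'\,\nu\,\Phi(N,\varepsilon).$$

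The middle expression is a half-width computed from the data. It gives one interval that is valid over $\mathcal P(X,\delta_0)$ and has the stated length over each smaller class $\mathcal P(X,\delta)$.

### 3.3 Lower bounds and the minimax length

For a design $X$, call the $k$th layer *$(x,\alpha)$-unresolved* if there are a coordinate $j$ and two priors on $\mathcal P(X,\delta)$ with the following properties. The first is supported on $\{v_{k,j}=0\}$, the second is supported on $\{|v_{k,j}|\ge x\}$, and the two marginal laws of $Y$ are within $\alpha$ in total variation. In that case every test of whether response $j$ belongs to layer $k$ has error probabilities summing to at least $1-\alpha$.

**Theorem 2.** *Assume Condition 5 and $N\to\infty$. For each $k\le r$ and $\alpha>0$ there is $c>0$ such that, for all large $n$, the $k$th layer is $(c\nu\Phi(N,\varepsilon),\alpha)$-unresolved for some $X\in\mathcal X$. The first prior can be taken to be a point mass.*

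To avoid the sign ambiguity of the SVD, we define the minimax length for $|v_{k,j}|$:
$$\mathcal L_k(\delta)=\sup_{X\in\mathcal X}\ \max_{j\le q}\ \inf_{\mathrm{CI}}\ \sup_{\mathcal P(X,\delta)}\mathbb E\,\mathrm{length}(\mathrm{CI}).$$
The infimum is over intervals covering $|v_{k,j}|$ with probability at least $1-\alpha$ throughout $\mathcal P(X,\delta)$.

**Theorem 3.** *Assume Condition 5 and $N\to\infty$. For fixed $\alpha\in(0,1/2)$ and each $k\le r$,*
$$\mathcal L_k(\delta)\asymp\nu\,\Phi(N,\delta-\delta_c).$$

When $\nu\asymp n^{-1/2}$, the critical length is of order $(s_u^2\log p/s)^{1/3}n^{-1/2}$. In that regime, Theorems 1 and 3 show that root-$n$ inference extends to a fixed $\delta\le\delta_c$ if and only if $s\gtrsim s_u^2\log p$.

The window persists, up to logarithms, under the literal design condition of [17] and with known error covariance.

**Theorem 4.** *Assume Condition 5, $p\le n$ and $s_v\log q\le\sqrt n$. Suppose that*
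$$N_*:=\frac{s_u^2}{\nu^2\,ns\log s}\to\infty.$$
*For each $k\le r$ and $\alpha>0$ there is $c>0$ such that, for all large $n$, the $k$th layer is $(c\nu\Phi(N_*,\varepsilon),\alpha)$-unresolved for some $X\in\mathcal X$ with $\|\Sigma\|<\rho_u$. Both priors have $\Sigma_e=I$.*

These designs satisfy $\rho_l<\|\Sigma b\|/\|b\|<\rho_u$ for all nonzero $s$-sparse $b$. Since $\Phi(N,\varepsilon)/\sqrt N$ is nonincreasing in $N$, Theorems 1 and 4 differ by a factor of order at most $(\log p\log s)^{1/2}$.

## 4 Discussions

The guarantee of [17] extends across its eigengap threshold with the loss (2), and no procedure has a smaller loss over the same class. At the threshold the bias is reduced, but not removed, because nearly tied layers must have left vectors that are approximate eigenvectors of $\Sigma$.

Our lower bounds concern the least favorable design, and particular designs may be easier. The intervals are optimal in order only, and we claim no limiting distribution. The correction step is convex, but the initial estimate for which we verify Definition 1 is combinatorial. The exact logarithmic factor under a bounded spectrum, and the shape of the window when the rank grows, are not determined here.

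---

# Supplementary Material

Section A proves the theorems and propositions, using three lemmas from Section B. Since $h\le\gamma_u$ and $\nu\ge\gamma^2$, we always have
$$h\gamma\le\nu,\qquad h\le\nu\sqrt N,\qquad\gamma\le\gamma^{1/3}N^{-1/3}=o(N^{-1/3}).\tag{A.1}$$

## A Proofs of Theorems 1–4 and Propositions 1–2

### A.1 Proof of Theorem 1

Work on the event of Definition 1. The singular values of $C$ are bounded and separated by a constant, so the inequalities of Weyl and Wedin give
$$|\tilde d_i-d_i|+\|\tilde l_i-l_i\|+\|\tilde r_i-r_i\|\lesssim\gamma.$$
By splitting supports, $\|Xb\|\lesssim\|b\|$ for $O(s_u)$-sparse $b$. Hence $|\tilde g_i-g_i|+\|\tilde u_i-u_i\|\lesssim\gamma$.

We also have $\|\Sigma b\|_{2,s}\le\sqrt{\rho_u}\|Xb\|$ for every $b$. Thus $f$ is Lipschitz into $\|\cdot\|_{2,s}$ on the $O(s_u)$-sparse unit vectors within $O(\gamma)$ of $l_i$, and $\sigma\ge\rho_l/2$ there. By Proposition 1 and (A.9), $\zeta$ and $z$ are bounded and Lipschitz on this set.

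Apply Lemma 1 with radii $O(\gamma)$ to the maps $b\mapsto Xb$ and $b\mapsto z(b)$. The finitely many center values are Gaussian with variance $O(1/n)$. So, with probability at least $1-\alpha$, for all $i,j$,
$$|z(\tilde l_i)^TE\tilde r_j|+|\tilde u_i^TE\tilde r_j|+|\tilde u_i^TEa|\lesssim n^{-1/2}+\gamma^2\le\nu.\tag{A.2}$$

Let $\Delta=C-\widetilde C$. The orthonormality of both sets of right vectors gives
$$\Delta\tilde r_k=\mu_k-\tilde\mu_k+\sum_i\theta_{ki}\mu_i,\qquad\theta_{jk}+\theta_{kj}=-(r_j-\tilde r_j)^T(r_k-\tilde r_k)=O(\gamma^2).\tag{A.3}$$
Also $\theta_{jk}=O(\gamma)$ and $\widetilde E=X\Delta+E$.

**(1). The error of $\hat\theta^{(1)}_{jk}$.** For $i\ne j$ we have $\tilde\mu_j^T\Sigma\mu_i=O(\gamma+\varrho)$. By (A.2) and (A.3),
$$(X\tilde\mu_j)^T\widetilde E\tilde r_k=\tilde\mu_j^T\Sigma(\mu_k-\tilde\mu_k)+\tilde g_j^2\theta_{kj}+O(\nu).$$
Add the same relation with $j$ and $k$ exchanged, and use
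$$\tilde\mu_j^T\Sigma\tilde\mu_k+\tilde\mu_j^T\Sigma(\mu_k-\tilde\mu_k)+\tilde\mu_k^T\Sigma(\mu_j-\tilde\mu_j)=\mu_j^T\Sigma\mu_k+O(\gamma^2)=O(\nu).$$
The numerator of (4) is therefore $(\tilde g_k^2-\tilde g_j^2)\theta_{jk}+O(\nu)$.

**(2). The error of $\hat\theta^{(2)}_{jk}$.** Definition 1 gives $\|\Delta\tilde r_k\|_1\lesssim\sqrt{s_u}(\gamma_u+\gamma^2)$. Since $h=\gamma_u\sqrt{s_u/s}$, Proposition 1 yields
$$|\{X^Tz(\tilde l_j)-\tilde l_j\}^T\Delta\tilde r_k|\lesssim h\zeta(\tilde l_j)+\gamma^2.$$
Consequently,
$$\tilde d_jz(\tilde l_j)^T\widetilde E\tilde r_k=\tilde\mu_j^T(\mu_k-\tilde\mu_k)+\tilde d_j^2\theta_{kj}+O\{\nu+h\zeta(\tilde l_j)\}.$$
Because $\mu_j^T\mu_k=\tilde\mu_j^T\tilde\mu_k=0$, the first term and its counterpart with $j,k$ exchanged sum to $O(\gamma^2)$. The denominator of (6) is bounded away from zero. Together with part (1), this proves $|\hat\theta_{jk}-\theta_{jk}|\lesssim\omega_{jk}$.

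**(3). The error of $\hat v_k$.** We have
$$\Pi_kY^T\tilde u_k=\sum_i(u_i^T\tilde u_k)\Pi_kv_i+\Pi_kE^T\tilde u_k.$$
Here $u_k^T\tilde u_k=1-O(\gamma^2)$. For $i\ne k$, $u_i^T\tilde u_k=O(\gamma+\varrho)$ and $\|\Pi_kv_i\|=O(\gamma)$. By (A.2), $a^T\Pi_kY^T\tilde u_k=a^T\Pi_kv_k+O(\nu)$. Comparing (3) with (7) proves the first inequality of the theorem.

**(4). The upper bound on $\omega_{jk}$.** By symmetry take $j<k$, and let $t$ be as in Proposition 2. By (A.1), $\tilde g_j^2-\tilde g_k^2=g_j^2-g_k^2+o(N^{-1/3})$.

If $\varepsilon\ge N^{-1/3}$, then $g_j^2-g_k^2\gtrsim\varepsilon$ and $\omega_{jk}\lesssim\nu/\varepsilon$.

Otherwise let $t_0=\max\{N^{-1/3},-2\kappa\varepsilon\}$. If $t\ge t_0$, then $t\sigma(l_j)+\varepsilon\sigma(l_k)\ge\rho_lt/2$, so $\omega_{jk}\lesssim\nu N^{1/3}\le\nu\Phi(N,\varepsilon)$. If $t<t_0$, then
$$\omega_{jk}\lesssim\nu+h(\sqrt{t_0}+\gamma)\lesssim\nu(1+\sqrt{Nt_0})\lesssim\nu\Phi(N,\varepsilon).$$
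This proves Theorem 1. ∎

### A.2 Proof of Theorem 2

We construct two adjacent layers, one of which is the $k$th, and label them 1 and 2. Small positive constants $c_1,c_2,c_3$ are chosen in that order. Implicit constants do not depend on $c_3$.

We use the design of Lemma 3, with its blocks $B_0,\dots,B_3$, vectors $\iota_i,x_i$, and numbers $\eta,K_0,\sigma_1,\sigma_2$. Take $m=\lfloor(p-K_0-r)/2\rfloor$ and $n'=n-(p-2m)$, so that $n-n'$ is bounded.

The other $r-2$ layers are the same under both priors. Their left vectors are coordinate vectors in $B_3$, and their right vectors are $e_3,\dots,e_r$. The singular values of our pair will lie between two constants. We can therefore place the other singular values above and below them with ratios of squares at most $\delta_0$, provided $D$ is large enough.

**(1). Calibration.** Let $\bar\varepsilon=\max\{|\varepsilon|,N^{-1/3}\}$ and $\Phi=\Phi(N,\varepsilon)$. Set
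$$t=c_1\bar\varepsilon,\qquad g^2=\max\Big\{1,\frac{(1+t)\sigma_1}{(1-\delta)\sigma_2}\Big\},\qquad\theta=c_3\nu\Phi,$$
where $\sigma_1=\rho_l+2t$ and $\sigma_2=\rho_u-2t$. For $t\le\eta$ and a constant $C_1$,
$$(1+t)\sigma_1/\sigma_2\le\rho_l/\rho_u+C_1t=1-\delta+\varepsilon+C_1t.$$
Choose $c_1\le\min(\eta,1/C_1)$. Then $g=1$ if $\varepsilon\le-N^{-1/3}$. In the remaining cases $g^2-1\le2\bar\varepsilon/\delta_0$ and $\Phi=1/\bar\varepsilon$. In all cases $\Phi^2\le N\bar\varepsilon$. Hence
$$\theta\le c_3h\sqrt{\bar\varepsilon},\qquad(g^2-1)\theta\lesssim c_3\nu,\qquad\gamma^2=o(t).\tag{A.4}$$

**(2). The parameters.** We distinguish three cases according to the largest of the four terms of $\nu$. In Case I it is $n^{-1/2}$ or $\varrho$, in Case II it is $\gamma_u^2$, and in Case III it is $\gamma_v^2$.

In Cases I and II put $\theta'=\theta$ and $\xi=0$. In Case III put $\theta'=\arctan(g^2\tan\theta)$. Let $\xi\in\mathbb R^q$ then have $\lfloor(s_v-r-2)/2\rfloor$ equal nonnegative entries on a uniformly random subset of $\{r+1,\dots,q\}$, scaled so that
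$$\|\xi\|^2/(1-\|\xi\|^2)=\sin(\theta'-\theta).$$
By (A.4), $\|\xi\|_\infty^2\lesssim c_3\log q/n$.

Write $\bar c=(1-\|\xi\|^2)^{1/2}$, and define
$$r_1=\bar c\,(e_1\cos\theta+e_2\sin\theta)+\xi,\qquad r_2=\bar c\,(-e_1\sin\theta'+e_2\cos\theta')+\xi,$$
$$A=\frac1{\bar c\cos(\theta'-\theta)}\begin{pmatrix}g\cos\theta'&-g\sin\theta\\ \sin\theta'&\cos\theta\end{pmatrix}.$$
Direct calculation shows that $R=(r_1,r_2)$ has orthonormal columns and
$$AR^T=\operatorname{diag}(g,1)(e_1,e_2)^T+A\mathbf 1\xi^T.\tag{A.5}$$
Let $\chi=(A^TA)_{12}$. In Case III, $\chi=0$. In the other cases $\chi=-(g^2-1)\sin\theta\cos\theta=O(c_3\nu)$.

Independently of $\xi$, let $S$ be a uniformly random subset of $\{1,\dots,m\}$ of size $s_0=\lfloor s_u/8\rfloor$. Put
$$\beta=c_2\sqrt{\log p/n}\;\mathbf 1_S,\qquad H=\mathbf 1^T\beta\asymp h\sqrt s,\qquad\tau_1=A_{21}/H,\qquad\tau_2=A_{12}/H,$$
where $4c_2^2<1-2a_0$. The quantities $A,H,\tau_1,\tau_2$ are not random. By (A.4), $s\tau_i^2\lesssim c_3^2t$, as Lemma 3 requires when $c_3$ is small.

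For now, draw $W_1,W_2\in\mathbb R^{n'\times m}$ at random. The pairs of corresponding entries are independent $N(0,\Gamma/n)$ vectors, where
$$\Gamma=\begin{pmatrix}1&\phi\\ \phi&1\end{pmatrix},\qquad\phi=-\frac{n\chi}{n'\|\beta\|^2}\ \text{ in Case II},\qquad\phi=0\ \text{ otherwise}.$$
We have $|\phi|\lesssim c_3$, so we may assume $|\phi|\le\eta/2$.

A matrix with $n'$ rows, at most $p$ columns and independent $N(0,1/n')$ entries has all $s$-sparse eigenvalues equal to $1+o_p(1)$ when $s\log p=o(n')$; see [1]. Here $\nu\ge\gamma_u^2$ gives $s\log p\le n/N=o(n)$. Whitening by $\Gamma$ at most doubles supports. Hence $W=(W_1,W_2)$ satisfies the hypothesis of Lemma 3 with probability tending to one.

Let $\mu_i$ equal $A_{ii}\iota_i/\sqrt{\sigma_i}$ on $B_0$, equal $\Lambda_i\beta$ on $B_i$, and vanish elsewhere. Then $\mu_1^T\mu_2=0$, so $\mu_1r_1^T+\mu_2r_2^T$ is an SVD, and
$$X(\mu_1,\mu_2)=(x_1,x_2)A+(W_1\beta,W_2\beta).\tag{A.6}$$
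The *alternative* consists of these two layers and the covariance
$$\Sigma_e=I-\|\beta\|^2R\Gamma R^T,$$
whose eigenvalues lie in $[1/2,1]$ for large $n$.

The *null* uses the same design, with $\Sigma_e=I$, $r_i=e_i$, $\mu_1=g\iota_1/\sqrt{\sigma_1}$ and $\mu_2=\iota_2/\sqrt{\sigma_2}$. It belongs to $\mathcal P(X,\delta)$, and $v_{1,2}=v_{2,1}=0$.

**(3). Membership of the alternative in $\mathcal P(X,\delta)$.** Since $\theta,\theta',\|\Lambda_i\beta\|\lesssim\gamma$,
$$\frac{d_2^2}{d_1^2}\le\frac{A_{22}^2/\sigma_2+\|\Lambda_2\beta\|^2}{A_{11}^2/\sigma_1}\le\frac{\sigma_1}{g^2\sigma_2}\{1+O(\gamma^2)\}\le1-\delta.$$
The last step uses $\gamma^2=o(t)$ and the definition of $g$.

By (A.6), $\mu_1^T\Sigma\mu_2=\chi+\beta^TW_1^TW_2\beta$. The last term has mean $n'\phi\|\beta\|^2/n$ and variance at most $2\|\beta\|^4/n=o(1/n)$. Thus, outside an event of vanishing probability in $(W,S)$,
$$|l_1^T\Sigma l_2|\le\begin{cases}O(c_3\nu)+o(n^{-1/2})&\text{in Case I},\\ o(n^{-1/2})&\text{in Cases II and III}.\end{cases}\tag{A.7}$$
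If $\varrho$ is the largest term of $\nu$, this gives Condition 4 for small $c_3$.

Otherwise the bound in (A.7) is $\{O(c_3)+o(1)\}n^{-1/2}$, and we remove the correlation exactly. The matrix $(l_i^T\Sigma l_j)_{i,j\le2}$ has diagonal entries $\sigma_i+o(1)$, which are separated by a constant. It is therefore diagonalized by rotating $(l_1,l_2)$ through an angle $O(|l_1^T\Sigma l_2|)$. Apply this rotation, keeping $d_i$, $r_i$ and $\Sigma_e$ fixed. The mean of $Y$ moves by $\{O(c_3)+o(1)\}n^{-1/2}$ in Frobenius norm, so its law moves by $O(c_3)+o(1)$ in total variation.

With or without the rotation, $\sum_i\|l_i\|_0\le2(K_0+2s_0)+r\le s_u$ and $\sum_i\|r_i\|_0\le s_v$. Also $g_1,g_2\ge1-o(1)$, so
$$|v_{1,2}|\ge\theta/2,\qquad|v_{2,1}|\ge\theta/2.$$

**(4). The total variation distance.** We compare the null with the unrotated alternative in the experiment that observes $(W,Y)$. If $J$ is the overlap of two independent uniform $k_0$-subsets of an $m_0$-set and $x\ge1$, then
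$$\mathbb Ex^J=\sum_{i\ge0}(x-1)^i\,\mathbb E\binom Ji\le\Big(1+\frac{k_0x}{m_0}\Big)^{k_0}\le\exp\Big(\frac{k_0^2x}{m_0}\Big).\tag{A.8}$$

Fix $\xi$, and consider the $n'$ rows that carry $W$. By the choice of $\Sigma_e$, each such row of $\sqrt nY$ is $N(0,I)$. Given $S$, its cross-covariance with the whitened row of $\sqrt nW$ is
$$F_S=R\Gamma^{1/2}(I_2\otimes\beta^T).$$
Under the null the cross-covariance is zero.

For symmetric $G,G'$ of norm below $1/2$, Gaussian integration shows that the likelihood ratios of $N(0,I+G)$ and $N(0,I+G')$ with respect to $N(0,I)$ have inner product $\det(I-GG')^{-1/2}$. For two supports $S,S'$, one row therefore contributes
$$\det(I-F_SF_{S'}^T)^{-1}=\det(I_2-\beta^T\beta'\,\Gamma)^{-1}\le(1-2\beta^T\beta')^{-1}\le e^{4\beta^T\beta'}.$$
By (A.8), the $\chi^2$ divergence from the null on these rows, after mixing over $S$, is at most
$$\mathbb Ep^{4c_2^2J}-1\le\exp(s_0^2p^{4c_2^2}/m)-1=o(1),$$
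uniformly in $\xi$.

There are boundedly many other rows, and their law does not depend on $(W,S)$. Replacing their covariance $\Sigma_e$ by $I$ costs $O(\|\Sigma_e-I\|_F)=o(1)$ in total variation. By (A.5) and (A.6), their mean differs from the null mean only by $(x_1,x_2)A\mathbf 1\xi^T$.

This difference vanishes in Cases I and II. In Case III, $s_v\log q\ge\sqrt n$, so $q\to\infty$. Mixing over $\xi$ then gives the $\chi^2$ divergence
$$\mathbb E\exp(n\|A\mathbf 1\|^2\xi^T\xi')-1\le\exp\{s_v^2q^{O(c_3)}/(q-r)\}-1=o(1)$$
for small $c_3$, by (A.8) and Condition 5.

Hence the two laws of $(W,Y)$ are $o(1)$ apart in total variation. They have the same marginal for $W$. By Markov's inequality we can fix one $W$ for which Lemma 3 applies, the conditional laws of $Y$ are $o(1)$ apart, and (A.7) holds for all but a vanishing fraction of the sets $S$.

Condition the prior on these sets, and apply the rotation of part (3) where needed. The resulting total variation distance is $O(c_3)+o(1)$, which is below $\alpha$ for small $c_3$. This proves Theorem 2. ∎

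### A.3 Proof of Theorem 3

Theorem 1 and Lemma 2 show that $|\hat v_{k,j}|\pm c_\alpha'\nu\Phi(N,\varepsilon)$ is a valid interval. This gives the upper bound.

For the lower bound, apply Theorem 2 with total variation at most $\alpha'=(1-2\alpha)/2$. Under the null, a valid interval contains $0$ with probability at least $1-\alpha$. Still under the null, it contains a point of size at least $c\nu\Phi(N,\varepsilon)$ with probability at least $1-\alpha-\alpha'$. Its expected length is thus at least $\alpha'c\nu\Phi(N,\varepsilon)$. ∎

### A.4 Proof of Theorem 4

We change the matrix $W$ and the prior on $\beta$ in Section A.2. The assumptions give $\gamma_u^2=o(n^{-1/2})$, so we are in Case I. They also give $s\le s_u^2=o(p)$.

Let $m=\lceil s/\eta\rceil$, $c_m=\sqrt{m/(m-1)}$ and
$$W_0=c_m(I_m-\mathbf 1\mathbf 1^T/m),\qquad W=\operatorname{diag}(W_0,W_0).$$
Then $\|W\|^2\le1+\eta$ for large $n$, and $\|Wb\|^2\ge(1-s/m)\|b\|^2$ for $s$-sparse $b$. The design of Lemma 3 occupies $p\le n$ rows, and we pad it with zeros.

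**(1). Two priors that differ by a hidden shift.** Fix a real even Schwartz function $\psi$ whose Fourier transform $\hat\psi$ equals one on $[-1,1]$. For a small constant $c_2$, put
$$T=\sqrt{8\log m},\qquad b=\frac{c_2s_u}{mT},\qquad F(x)=T\psi(T(x+b))-T\psi(Tx).$$
Since $bT\le1$, writing $F$ as an integral of $\psi'$ gives
$$\int|x|^j|F(x)|\,dx\lesssim bT^{1-j},\qquad j=0,1,2.$$
The positive and negative parts $F_\pm$ have the same integral $w\lesssim bT$. With $\mathsf d_x$ denoting the point mass at $x$, define the probability measures
$$P_0=\frac{\mathsf d_0+F_+\,dx}{1+w},\qquad P_1=\frac{\mathsf d_{-b}+F_-\,dx}{1+w}.$$

The Fourier transform of $P_0-P_1$ at frequency $y$ is
$$(1-e^{-iby})\{1-\hat\psi(y/T)\}/(1+w).$$
It vanishes on $[-T,T]$, and it and its derivative are bounded. In particular $P_0$ and $P_1$ have a common mean $\bar b=O(b)$.

For a function $G$, the Cauchy–Schwarz inequality and Plancherel's identity give $\|G\|_{L^1}\lesssim\|\hat G\|_{L^2}+\|\hat G'\|_{L^2}$. Therefore
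$$\mathrm{TV}\{P_0*N(0,1),\,P_1*N(0,1)\}\lesssim e^{-T^2/4}=m^{-2}.$$

Under hypothesis $i\in\{0,1\}$, draw $Z\sim P_i^{\otimes m}$ and set
$$\beta=\frac{Z+ib\mathbf 1+z_0}{c_m\sqrt{2n}},\qquad H=\frac{mb}{c_m\sqrt{2n}}.$$
Here $z_0$ is a fixed vector with $\lfloor s_0/2\rfloor$ equal entries summing to $-m\bar b$ and all other entries zero.

Each entry of $Z+ib\mathbf 1$ is nonzero with probability at most $w\lesssim c_2s_u/m$, and has second moment $O(b/T)$. Also $mb/T\lesssim s_u/T^2$ and $\|z_0\|^2\lesssim s_u/T^2$. For small $c_2$, it follows that with probability tending to one,
$$\|\beta\|_0\le s_0,\qquad\|\beta\|\le\gamma_u,\qquad\mathbf 1^T\beta=iH+o(\sqrt{m/n}).$$

Because $W_0\mathbf 1=0$, the observation $\sqrt{2n}\,W_0\beta+N(0,I)$ can be generated from $Z+N(0,I)$ by the same rule under both hypotheses. The rule adds $z_0$, projects orthogonally to $\mathbf 1$, and adds fresh noise along $\mathbf 1$. The two laws of this observation are therefore $O(1/m)$ apart. By sufficiency, the same holds for two conditionally independent observations of $W_0\beta+N(0,I/n)$.

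**(2). Embedding in the regression model.** Put $h_*=\nu\sqrt{N_*}\le\gamma_u$, so that $H\asymp h_*\sqrt s$. Define $t,g,\theta,A,\tau_1,\tau_2$ as in Case I of Section A.2, with $(N_*,h_*)$ in place of $(N,h)$. Then (A.4) holds with $h_*$, and $m\tau_j^2\lesssim c_3^2t$. Lemma 3 gives $X\in\mathcal X$ and $\|\Sigma\|<\rho_u$.

Under hypothesis $i$, take $\Sigma_e=I$. Define $R$ and $A$ with the angle $i\theta$, and define $\mu_1,\mu_2$ from $A$ and $\beta$ as before. The design stays fixed. Since $\tau_j(\mathbf 1^T\beta-iH)=o(n^{-1/2})$, relation (A.6) holds up to an error $o(n^{-1/2})$.

Moreover $\theta\|\beta\|\le\gamma_u^2=o(n^{-1/2})$. Under either hypothesis, the two layers thus contribute the mean
$$gx_1e_1^T+x_2e_2^T+W_1\beta e_1^T+W_2\beta e_2^T,$$
up to $o(n^{-1/2})$ in Frobenius norm. By part (1), the two marginal laws of $Y$ are $o(1)$ apart.

Finally, $W_1^TW_2=0$, so (A.7) holds. Part (3) of Section A.2 then puts both priors in $\mathcal P(X,\delta)$ at a total variation cost of $O(c_3)+o(1)$. The right vectors are unchanged by that step. Hence $v_{1,2}=v_{2,1}=0$ under hypothesis 0, and both have magnitude at least $\theta/2$ under hypothesis 1. This proves Theorem 4. ∎

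### A.5 Proof of Proposition 1

Write $f,\zeta,\lambda$ for their values at $b$, and suppose $\zeta>0$. Split any $y$ into blocks $T_0,T_1,\dots$ of size $s$, in decreasing order of magnitude. Then $\sum_{i\ge1}\|y_{T_i}\|\le\|y\|_1/\sqrt s$, and Condition 2 gives
$$\|y_{T_0}\|\le\|Xy\|/\sqrt{\rho_l}+\sqrt{\kappa/s}\,\|y\|_1.$$
Therefore
$$|f^Ty|\le\zeta\sum_{i\ge0}\|y_{T_i}\|\le\zeta\|Xy\|/\sqrt{\rho_l}+\tfrac25\lambda\|y\|_1.$$
The objective in (5) is thus coercive. Comparison with $y=0$ shows that every minimizer satisfies
$$\|Xy\|\le2\zeta/\sqrt{\rho_l}.\tag{A.9}$$

The optimality conditions read $f-\Sigma y=\lambda e$ for a subgradient $e$ of $\|\cdot\|_1$ at $y$. Since $X^Tz(b)-b=(f-\Sigma y)/\sigma(b)$, the first claimed bound follows.

Suppose $\|y\|_0>s/2$, and choose a subset $T$ of its support with $s/2<|T|\le s$. Then
$$5\zeta\sqrt{\kappa/2}<\lambda\sqrt{|T|}=\|(f-\Sigma y)_T\|\le\zeta+\sqrt{\rho_u}\|Xy\|\le3\zeta\sqrt\kappa,$$
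which is false. So $\|y\|_0\le s/2$. All these conclusions also hold when $f=0$.

For minimizers $y,y'$ corresponding to $b,b'$, the difference $x=y-y'$ is $s$-sparse. Monotonicity of the subgradient gives
$$\|Xx\|^2\le(f-f')^Tx+|\lambda-\lambda'|\,\|x\|_1\le(1+5\sqrt\kappa)\|f-f'\|_{2,s}\|x\|.$$
Together with $\|x\|\le\|Xx\|/\sqrt{\rho_l}$, this proves uniqueness and the second bound. ∎

### A.6 Proof of Proposition 2

Condition 3 gives $d_k^2\le(\kappa^{-1}-\varepsilon)d_j^2$. Substituting this in $g_j^2-g_k^2=d_j^2\sigma(l_j)-d_k^2\sigma(l_k)$ proves the first inequality.

The numbers $\rho_l/\sigma(l_j)$ and $\sigma(l_k)/\rho_u$ lie in $(0,1)$ and have product $1-t$. Each is therefore at least $1-t$, so
$$\sigma(l_j)-\rho_l\le\rho_ut,\qquad\rho_u-\sigma(l_k)\le\rho_ut.$$
Let $b$ have at most $s-s_u$ nonzero entries. The form $\Sigma-\rho_lI$ is positive semidefinite on the union of the supports of $b$ and $l_j$. The Cauchy–Schwarz inequality for this form gives
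$$|b^T(\Sigma-\rho_lI)l_j|\le\sqrt{\rho_u}\,\|b\|\sqrt{\sigma(l_j)-\rho_l}\le\rho_u\sqrt t\,\|b\|.$$
Every $s$-sparse vector is the sum of two such vectors with disjoint supports. Hence $\zeta(l_j)\le\rho_u\sqrt{2t}+\rho_ut$. The same argument with $\rho_uI-\Sigma$ bounds $\zeta(l_k)$. ∎

## B Key lemmas and their proofs

### B.1 Lemma 1 and its proof

**Lemma 1.** *Let $\mathcal B\ni b_0$ and $\mathcal W\ni w_0$ be deterministic sets of unit vectors in $\mathbb R^p$ and $\mathbb R^q$. Suppose that each $b-b_0$ is $O(s_u)$-sparse with norm at most $x$, and each $w-w_0$ is $O(s_v)$-sparse with norm at most $y$. Let $F:\mathcal B\to\mathbb R^n$ be deterministic, with norm and Lipschitz constant $O(1)$. Under Condition 1, with probability tending to one,*
$$\sup_{b,w}|F(b)^TEw-F(b_0)^TEw_0|\lesssim x\gamma_u+y\gamma.$$

*Proof.* The increments of this Gaussian process have variance at most a constant times $(\|b-b'\|^2+\|w-w'\|^2)/n$. Let $G_1,G_2$ be independent standard Gaussian vectors. By the Sudakov–Fernique inequality, the expected supremum is at most a constant times
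$$n^{-1/2}\,\mathbb E\sup_{b,w}\{G_1^T(b-b_0)+G_2^T(w-w_0)\}\lesssim x\gamma_u+y\gamma_v.$$
The process is symmetric and vanishes at $(b_0,w_0)$, so taking absolute values costs a factor of two. Its largest standard deviation is $O\{(x+y)/\sqrt n\}$. Since $n\gamma_u^2\to\infty$, Gaussian concentration finishes the proof. ∎

### B.2 Lemma 2 and its proof

**Lemma 2.** *Let $\widetilde C$ minimize $\|Y-XB\|_F$ over matrices $B$ of rank at most $r$ with at most $s_u$ nonzero rows and $s_v$ nonzero columns. Then $\widetilde C$ is acceptable.*

*Proof.* A minimizer exists by Condition 2. Let $b$ and $w$ range over $2s_u$-sparse and $2s_v$-sparse unit vectors. By Lemma 1, with probability tending to one,
$$\sup_{b,w}|b^TX^TEw|\lesssim\gamma,\qquad\max_j\sup_b|b^TX^TEr_j|\lesssim\gamma_u.$$
Let $\Delta=C-\widetilde C$. Comparison with $C$ gives
$$\rho_l\|\Delta\|_F^2\le\|X\Delta\|_F^2\le2|\langle E,X\Delta\rangle|.$$
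The SVD of $\Delta$ has at most $2r$ terms, all with sparse vectors as above. So the right side is $O(\gamma\|\Delta\|_F)$, and $\|\Delta\|_F\lesssim\gamma$. It follows that $\widetilde C$ has rank $r$ and $\|\tilde r_j-r_j\|\lesssim\gamma$.

The matrix $C\widetilde R\widetilde R^T$ is also feasible. Comparison with it gives $\|X\Delta\widetilde R\|_F^2\le2|\langle E\widetilde R,X\Delta\widetilde R\rangle|$. Hence
$$\|\Delta\widetilde R\|_F\lesssim\max_j\sup_b|b^TX^TE\{r_j+(\tilde r_j-r_j)\}|\lesssim\gamma_u+\gamma^2.\qquad∎$$

### B.3 Lemma 3 and its proof

Fix $0<\eta\le\min\{1/4,(\rho_u-\rho_l)/8\}$ so small that
$$\rho_l<\frac{1-2\eta}{1+2\eta},\qquad\frac{1+2\eta}{1-\eta}<\rho_u.$$
Fix an even $K_0\ge4$ for which $c_0=(K_0-\rho_l-\rho_u)/(K_0-2)$ lies within $\eta$ of one. Let $\iota_1,\iota_2\in\mathbb R^{K_0}$ be orthogonal vectors with entries $\pm K_0^{-1/2}$. For $0<t\le\eta$, put $\sigma_1=\rho_l+2t$, $\sigma_2=\rho_u-2t$ and
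$$\Sigma_0=c_0I+(\sigma_1-c_0)\iota_1\iota_1^T+(\sigma_2-c_0)\iota_2\iota_2^T.$$
This matrix has unit diagonal, and $\sigma_2-\sigma_1\ge(\rho_u-\rho_l)/2$.

Partition the features into blocks $B_0,B_1,B_2,B_3$ of sizes $K_0,m,m,p-K_0-2m$. Given $W_1,W_2\in\mathbb R^{n'\times m}$ and numbers $\tau_1,\tau_2$, set
$$X^\circ=\begin{pmatrix}\Sigma_0^{1/2}&\tau_1\iota_2\mathbf 1^T&\tau_2\iota_1\mathbf 1^T&0\\0&W_1&W_2&0\\0&0&0&I\end{pmatrix}.$$
Let $\Lambda_i$ be the diagonal matrix of column norms in block $B_i$, and let $X$ be $X^\circ$ with its columns normalized. We write $x_i\in\mathbb R^n$ for $\iota_i$ padded with zeros, and regard $W_i\beta$ as a vector in $\mathbb R^n$ supported on the middle rows.

**Lemma 3.** *Suppose that $W=(W_1,W_2)$ satisfies $(1-\eta)\|b\|^2\le\|Wb\|^2\le(1+\eta)\|b\|^2$ for $s$-sparse $b$, and that $s\tau_i^2\le\eta t/(2\rho_u)$ for $i=1,2$. Then $X\in\mathcal X$. If also $\|W\|^2\le1+\eta$ and $m\tau_i^2\le\eta t/(2\rho_u)$, then $\|\Sigma\|<\rho_u$.*

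*Proof.* Write an $s$-sparse vector as $b=(\alpha_1\iota_1+\alpha_2\iota_2+b_\perp,\,b_1,b_2,b_3)$, with $b_\perp$ orthogonal to $\iota_1$ and $\iota_2$. Let $y_1=\tau_2\mathbf 1^Tb_2$ and $y_2=\tau_1\mathbf 1^Tb_1$. Then
$$\|X^\circ b\|^2=\sum_{i=1}^2(\sqrt{\sigma_i}\alpha_i+y_i)^2+\|W_1b_1+W_2b_2\|^2+c_0\|b_\perp\|^2+\|b_3\|^2.$$
Sparsity gives $y_i^2\le\eta t\|b_{3-i}\|^2/(2\rho_u)$. Therefore
$$|(\sqrt{\sigma_i}\alpha_i+y_i)^2-\sigma_i\alpha_i^2|\le t\alpha_i^2+(1+\sigma_i/t)y_i^2\le t\alpha_i^2+\eta\|b_{3-i}\|^2.$$
Thus $\|X^\circ b\|^2$ lies between two diagonal forms. Their coefficients are $\sigma_i\pm t$ on $\alpha_i^2$, $1\pm2\eta$ on $\|b_1\|^2+\|b_2\|^2$, $c_0$ on $\|b_\perp\|^2$, and one on $\|b_3\|^2$.

Normalization affects only $B_1$ and $B_2$, where the squared column norms lie in $[1-\eta,1+2\eta]$. By the choice of $\eta$, all the resulting coefficients lie strictly between $\rho_l$ and $\rho_u$. This gives Condition 2.

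Under the additional hypotheses, the bounds on $y_i^2$ and the upper bound on $\|W_1b_1+W_2b_2\|^2$ hold for every $b$. The upper estimate then needs no sparsity, and $\|\Sigma\|<\rho_u$. ∎
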